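# The minimax rate for testing exogeneity in censored duration models with many categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a right-censored duration satisfy $T=\varphi(X,Z,U)$, with categorical covariates $X$, treatment $Z$ and instrument $W$. When the model is identified, exogeneity of $Z$ amounts to independence between $(X,W)$ and the conditional rank of $T$ given $(X,Z)$. We study how well this hypothesis can be tested from $n$ observations when $(X,Z)$ has $K$ cells. We assume conditionally independent censoring and sufficient follow-up, but no smoothness and no lower bound on the cell probabilities. We construct a test with finite-sample level that detects every alternative whose Cramér–von Mises distance from the null is a large multiple of $\{K/(n\log K)\}^{1/2}$. If $n\gtrsim K\log K(\log\log K)^2$, no test improves on this rate. The lower bound already holds for uncensored data from an identified model with a binary treatment and a strong binary instrument. Without covariates, uniformly consistent testing of the rank hypothesis is possible exactly when $K=o(n\log n)$. For balanced uncensored binary designs with polynomially many cells, we also find the rates under Hölder smoothness, and the point at which exogeneity becomes harder to test than conditional independence.

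## 1 Introduction

Suppose that the effect of a treatment $Z$ on a duration $T$ is to be estimated, and that an instrument $W$ is available. If $Z$ is exogenous, Kaplan–Meier curves can be compared within covariate strata. Otherwise, less stable instrumental variable methods are needed. A test of exogeneity guides this choice, so it matters how much endogeneity a test can miss.

We work with the nonseparable model of Chernozhukov and Hansen (2005),
$$T=\varphi(X,Z,U),\qquad U\mid X,W\sim\mathcal U[0,1],\tag{1}$$
where $\varphi$ is strictly increasing in $U$. The data are $n$ independent copies of $(Y,\Delta,X,Z,W)$, where $Y=\min\{T,C\}$, $\Delta=1(T\le C)$ and $C$ is a censoring time. The treatment is exogenous if $Z\perp U\mid X$. In that case $U$ equals the conditional rank $V_T=F_{T\mid X,Z}(T\mid X,Z)$, so that
$$H_0:\ V_T\perp (X,W)$$
holds. The converse is true when (1) is identified. Fève, Florens and Van Keilegom (2018) based a test on this observation. Crommen, Florens and Van Keilegom (2025) developed tests for censored durations and categorical $X$, $Z$ and $W$, with power against $n^{-1/2}$-alternatives when the categories are fixed.

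A few categorical covariates already produce many cells. We therefore ask what can be detected as a function of both $n$ and the number $K$ of cells of $(X,Z)$. Under conditionally independent censoring and sufficient follow-up, the smallest Cramér–von Mises distance from $H_0$ that can be detected uniformly is of order
$$\sqrt{\frac{K}{n\log K}}.\tag{2}$$
The upper bound holds for all $n$ and $K$. The lower bound holds when $n\gtrsim K\log K(\log\log K)^2$.

This has three consequences. First, without quantitative smoothness assumptions, the parametric rate is lost as soon as $K\to\infty$, however slowly. Second, censoring affects only the constant in the range just given. Third, $H_0$ can be polynomially harder to test than $H_0^*:V_T\perp(X,Z,W)$, the hypothesis under which the existing tests are bootstrapped.

The rate has a simple origin. In a cell with $m$ observations, ranks are known only up to an error of order $m^{-1/2}$. This blurs the dependence between $V_T$ and $W$, and averaging over cells does not remove the blur. Deconvolution reduces it at an exponential cost in variance, and $K$ cells pay for a gain of $\sqrt{\log K}$. For the upper bound, we use record values to turn a censored sample into an exactly uncensored one on the relevant range. For the lower bound, we construct two opposite selection patterns whose rank data are exponentially close in distribution.

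Other nonparametric tests of exogeneity include Blundell and Horowitz (2007), Fu, Horowitz and Parey (2021) and Song and Yuan (2026). We know of no earlier minimax result for $H_0$ with many cells. The hypothesis $H_0^*$ is one of conditional independence, for which see Canonne et al. (2018) and Neykov et al. (2021). Zeng et al. (2024) study average treatment effects with many covariate cells, where the parametric rate survives up to $K\asymp\sqrt n$.

Logarithmic gains from polynomial approximation go back to Lepski et al. (1999); see also Cai and Low (2011) and Wu and Yang (2019). Rates of the form (2) occur in estimating $L_1$ distances (Jiao et al., 2018) and binomial mixing distributions (Vinayak et al., 2019). Lower bounds for such problems randomize over many cells. Here, with a binary treatment, the null requires two functions to cancel exactly in every stratum, and a different argument is needed. Our alternating pattern under a smooth envelope is inspired by the trace reconstruction lower bound of Rivkin, Valiant and Valiant (2025). The reduction to ranks by Ramsey's theorem follows Diakonikolas, Kane and Nikishkin (2015).

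Section 2 states the assumptions and constructs the statistic. Section 3 gives the rates and Section 4 concludes. All proofs are in the Appendix.

## 2 The test statistic

Let $\mathcal P$ be the set of laws satisfying the following conditions.

- **(A1)** $X$, $Z$ and $W$ take values in given sets of sizes $d_x\ge1$, $d_z\ge2$ and $d_w\ge2$. Each $F_{T\mid X,Z}(\cdot\mid x,z)$ is continuous.
- **(A2)** $C\perp(T,W)\mid X,Z$.
- **(A3)** For a known $\gamma\in(0,1/4]$ and every cell of positive probability,
$$\mathbb P\big(C\ge F^{-1}_{T\mid X,Z}(1-\gamma\mid x,z)\ \big|\ X=x,Z=z\big)\ge\gamma .$$

Put $K=d_xd_z$. Assumption (A2) is the censoring assumption of Crommen et al. (2025), and (A3) is a uniform version of their follow-up condition. Uncensored data correspond to $C=\infty$.

Let $e_w$ be the $w$-th unit vector of $\mathbb R^{d_w}$, and define
$$D_{x,z}(v)=\mathbb E\big[e_W\{1(V_T\le v)-v\}\mid X=x,Z=z\big],\qquad D_x=\sum_z\mathbb P(Z=z\mid X=x)D_{x,z}.$$
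Since $V_T$ is uniform in every cell, $H_0$ holds exactly when every $D_x$ vanishes. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathcal I;\mathbb R^{d_w})$, with $\mathcal I=[0,1-2\gamma]$. We measure the distance from $H_0$ by
$$\delta(P)^2=\sum_x\mathbb P(X=x)\|D_x\|^2 .$$
Note that $\|D_x\|\le1$. If $\mathbb P(W=w\mid X=x)$ is bounded below, $\delta^2$ is within constant factors of the Cramér–von Mises criterion
$$\sum_{x,w}\mathbb P(X=x,W=w)\int_{\mathcal I}\{F_{V_T\mid X,W}(v\mid x,w)-v\}^2dv .$$

### 2.1 Estimation

We estimate $\delta$ in four steps. The first three concern a single cell, whose indices we drop.

**Step 1: removing the censoring.** A *scan with threshold $t$* reads observations in order. The first one becomes the *holder*. The scan stops as soon as the holder is uncensored or has $Y>t$. Until then, a new observation replaces the holder if its $Y$ is strictly larger. This device is related to Efron's (1967) redistribution to the right and to Shorrock's (1972) description of record values.

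Suppose the cell has $N$ observations. Let $B$ be the smallest integer with $(1-\gamma^2)^B\le\gamma/4$, and form $\lfloor N/(2B)\rfloor$ pilot blocks of size $B$. In each block, run one scan with threshold $\infty$. Report the final holder's $Y$ if it is uncensored, and $\infty$ otherwise. Let $t^*$ be the empirical $(1-3\gamma/2)$-quantile of these reports.

On the remaining observations, run successive scans with threshold $t^*$. A completed scan outputs its holder's $(Y,W)$, except that a value $Y>t^*$ is replaced by $t^*$ plus an independent standard exponential variable. Keep the first $M=\lfloor\gamma^2N/4\rfloor$ outputs.

**Step 2: deconvolving the ranks.** Let
$$\ell_j(v)=\sqrt{2j+1}\sum_{i=0}^j(-1)^i\binom ji\binom{j+i}iv^i$$
be the orthonormal Legendre polynomials on $[0,1]$, and let $\Lambda_j(v)=\int_0^v\ell_j$. Define $q_j(r)$ by replacing $v^i$ with $\binom ri/\binom{M-1}i$ in this formula. For $M$ uncensored pairs, let $W_{[0]},\dots,W_{[M-1]}$ be the instrument values in order of increasing duration, and set
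$$\widehat a_j=\frac1M\sum_{r=0}^{M-1}q_j(r)e_{W_{[r]}},\qquad \widetilde D_{M,k}=\sum_{j=1}^k\widehat a_j\Lambda_j .$$
For $1\le J\le N$, let $\widehat D_{N,J}$ be $\widetilde D_{M,k}$ computed from the outputs of Step 1, with $k=\lfloor c_0\sqrt{NJ}\rfloor$. Set it to zero if $N<N_0$ or if fewer than $M$ scans are completed. The constants $c_0$ and $N_0$ are fixed in Lemma 2.

**Step 3: correcting for small cells.** Let $L\ge1$ be a power of two, of order $\log K$, which is fixed in the proof of Theorem 1. For $J\in\{1,2,4,\dots,L\}$, define a polynomial $s_J$ of degree $L/J$ by
$$s_J(\cos^2\theta)=\cos^2\theta\left\{\frac{\sin(L\theta/J)}{(L/J)\sin\theta}\right\}^2 .$$
Put
$$R_J(t)=\sum_{i=J}^{2J}\binom{2J}i s_J(t)^i\{1-s_J(t)\}^{2J-i}=\sum_{i=1}^{2L}R_{J,i}t^i,\qquad b_J(j)=\sum_{i=1}^{2L}R_{J,i}\Big(1-\frac i{2L}\Big)^j,$$
with $0^0=1$. Define the weights
$$g_J(j)=j\{1-b_J(j-1)\},\quad g_J(0)=0,\qquad h(j)=\frac{1-b_1(j+1)}{j+1}.$$
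Let $\widehat D_J$ be $\widehat D_{J,J}$ computed from the first $J$ observations of the cell, and let $\widehat D_{1/2}=0$. The cell statistic is
$$\widehat H=\sum_{J=1,2,4,\dots,L}g_J(N)(\widehat D_J-\widehat D_{J/2})+N1(N\ge L)(\widehat D_{N,L}-\widehat D_L).\tag{3}$$
It is well defined because $g_J(N)=0$ for $N\le J$ (Lemma 3).

**Step 4: combining the cells.** Put $\nu=n/6$ and draw three independent Poisson$(\nu)$ numbers. If their sum exceeds $n$, set $\widehat\delta=0$. Otherwise take three disjoint subsamples of these sizes. Compute $\widehat H_x=\sum_z\widehat H_{x,z}$ from the first, its analogue $\widehat H'_x$ from the second, and the number $N_x$ of observations with $X=x$ from the third. Finally, let
$$S=\sum_xh(N_x)\langle\widehat H_x,\widehat H'_x\rangle,\qquad\widehat\delta=\sqrt{\max\{S,0\}/\nu}.$$

## 3 Separation rates

Fix $\alpha\in(0,1/2)$. For a hypothesis $H$ and a model $\mathcal Q$, let $\varepsilon_n(H,\mathcal Q)$ be the infimum of all $\varepsilon$ for which some possibly randomized test has

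- level $\alpha$ over the laws in $\mathcal Q$ that satisfy $H$, and
- power at least $1-\alpha$ at every $P\in\mathcal Q$ with $\delta(P)\ge\varepsilon$.

### 3.1 The minimax rate

**Theorem 1.** *There is a constant $A_\gamma$, depending only on $\gamma$, such that for all $n,d_x,d_z,d_w$,*
$$\sup_{P\in\mathcal P}\mathbb E_P\{\widehat\delta-\delta(P)\}^2\le A_\gamma\frac K{n\log K}.$$

Put $t_n=\{A_\gamma K/(\alpha n\log K)\}^{1/2}$. By Markov's inequality, rejecting when $\widehat\delta>t_n$ has level $\alpha$, and has power at least $1-\alpha$ when $\delta>2t_n$. Moreover, $\widehat\delta\pm t_n$ is a finite-sample confidence interval for $\delta$. It can therefore also certify that the distance from $H_0$ is small.

**Theorem 2.** *For every $\eta>0$ there are $c_\eta,A_\eta>0$ with the following property. Suppose that*
$$n\ge A_\eta K\log K\,\{\log\log(8K)\}^2.\tag{4}$$
*For every test $\psi$ there are uncensored laws $P_0,P_1\in\mathcal P$ such that $P_0$ satisfies $H_0$ and*
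$$\delta(P_1)\ge c_\eta\sqrt{\frac K{n\log K}},\qquad|\mathbb E_{P_1}\psi-\mathbb E_{P_0}\psi|\le\eta .$$
*Both laws arise from model (1), with $Z$ exogenous under $P_0$ and endogenous under $P_1$. Under both, $W$ is a fair coin independent of $X$, and $T$ has smooth positive conditional densities. If $d_z=2$, both models are identified and $\mathbb P(Z=W\mid X,W)=3/4$.*

Taking $\eta<1-2\alpha$ gives the main result.

**Corollary 1.** *Under (4), with constants depending only on $\alpha$ and $\gamma$,*
$$\varepsilon_n(H_0,\mathcal P)\asymp\sqrt{\frac K{n\log K}} .$$
*The same rate holds in the uncensored submodel. For $d_z=2$, it also holds in the submodel where (1) holds and is identified.*

In this range, testing $H_0$ is thus as hard as estimating the distance from it. Theorem 1 remains informative when there are somewhat more cells than observations. Its range of consistency cannot be enlarged in general.

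**Theorem 3.** *Let $d_x=1$ and $d_z=K_n$. Then $\varepsilon_n(H_0,\mathcal P)\to0$ if and only if $K_n=o(n\log n)$.*

Theorem 3 concerns the rank hypothesis itself. The laws in its proof need not come from an identified structural model.

### 3.2 Smooth selection and the stronger null

The laws in Theorem 2 oscillate rapidly in the rank. To see what smoothness buys, let $\mathcal P_\beta$ consist of the uncensored laws in $\mathcal P$ with $d_z=d_w=2$ and equal cell probabilities for which every function
$$a_{x,z}(v)=\mathbb P(W=1\mid V_T=v,X=x,Z=z)$$
has Hölder $C^\beta[0,1]$-norm at most a fixed $R\ge1$. For $\beta=0$ we impose no restriction on $a_{x,z}$.

**Theorem 4.** *Fix $\beta\ge0$ and $\kappa\in(0,1)$, and let $K\asymp n^\kappa$. As $n\to\infty$, $\varepsilon_n(H_0^*,\mathcal P_\beta)\asymp K^{1/4}n^{-1/2}$, while*
$$\varepsilon_n(H_0,\mathcal P_\beta)\asymp\begin{cases}K^{1/4}n^{-1/2},&\kappa\le\dfrac{2\beta}{2\beta+1},\\[2mm]\Big(\dfrac K{n\log n}\Big)^{(1+\beta)/2},&\kappa>\dfrac{2\beta}{2\beta+1}.\end{cases}$$

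Above the threshold, the two rates differ by a power of $n$. The proof then shows more: a test that has level $\alpha$ under $H_0$ has asymptotically trivial worst-case power at the separation that suffices for $H_0^*$.

## 4 Conclusion and future research

We have determined, under (4), how the detectable distance from exogeneity depends on the number of cells. We have also shown that replacing $H_0$ by $H_0^*$ can change the difficulty of the problem by a polynomial factor.

Several questions remain. Our test is built to establish the rate: it is randomized, it discards data, and we have neither computed its constants nor simulated it. A data-driven calibration would be needed in applications. We do not know the exact rate when (4) fails and $K=o(n\log n)$. Finally, Theorem 4 leaves open the effect of smoothness with censoring or unequal cells.

# Appendices

The letters $A$ and $c$ denote positive constants whose values may change. In Lemmas 1–4 and in the proof of Theorem 1, they depend only on $\gamma$. The Euclidean norm is $|\cdot|$, and the variance of a random vector is its mean squared distance from its mean.

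## A Technical lemmas

In Lemmas 1, 2 and 4 we fix a cell of a law in $\mathcal P$. We write $F$ for its duration distribution and $D$ for $D_{x,z}$.

**Lemma 1.** *Let $N\ge2B$, and extend the $N$ observations of Step 1 to an infinite i.i.d. sequence. There is $c_1>0$ such that:*

*(i) The event $E=\{F^{-1}(1-2\gamma)<t^*<F^{-1}(1-\gamma)\}$ has probability at least $1-Ae^{-c_1N}$.*

*(ii) Given the pilot blocks, on $E$, the outputs are i.i.d. with a continuous duration distribution, and their function $D$ agrees with that of the cell on $\mathcal I$. The first $M$ outputs use only the original observations, except with probability at most $Ae^{-c_1N}$.*

*Proof.* We first show that the holder's latent pair $(T,W)$ has the law of a generic pair after any fixed number of steps, the holder being frozen once the scan stops. This is true after one step.

Condition on the values $(Y,\Delta)$ read so far, which determine the holder and whether the scan has stopped. If it has not, the holder is censored at some $y$. By (A2), its pair has law $\mathcal L(T,W\mid T>y)$, independently of the next observation. That observation replaces it exactly when its own $T$ and $C$ both exceed $y$. Given this event, the newcomer's pair also has law $\mathcal L(T,W\mid T>y)$, again by (A2). Replacement therefore preserves the law, and the claim follows by induction.

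(i) Put $\tau=F^{-1}(1-\gamma)$, so that $\mathbb P(Y\ge\tau)\ge\gamma^2$. If the final holder of a pilot block is censored and has $T<\tau$, then all $B$ observations have $Y<\tau$. This has probability at most $\gamma/4$. Hence a report is below $\tau$ with probability at least $1-5\gamma/4$. It is at most $F^{-1}(1-2\gamma)$ with probability at most $1-2\gamma$. Hoeffding's inequality gives (i).

(ii) On $E$, each observation has $Y>t^*$ with probability at least $\gamma^2$, and every such observation ends a scan. So scans end almost surely, and successive scans are i.i.d. At least $N/2$ observations remain after the pilot, and Hoeffding's inequality bounds the probability that they complete fewer than $M$ scans.

The final holder's pair has the generic law. The output duration equals its $T$ if $T\le t^*$, and exceeds $t^*$ otherwise. Thus the law of $W$ is unchanged, as is the joint law of $W$ and the rank on $[0,F(t^*)]\supset\mathcal I$. ∎

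**Lemma 2.** *(i) For $M\ge2$ uncensored observations and $0\le k\le M/2$, let $a_j=\mathbb E[e_W\ell_j(V_T)]$. Then $\sum_j|a_j|^2\le1$ and*
$$\|\mathbb E\widetilde D_{M,k}-D\|^2\le\frac{\sum_{j>k}|a_j|^2}{(k+1)^2},\qquad\operatorname{Var}\widetilde D_{M,k}\le\frac{4e^{4k^2/M}}M,\qquad\|\widetilde D_{M,k}\|^2\le e^{4k^2/M}.$$
*(ii) For suitable $c_0$ and $N_0$, and all $1\le J\le N$,*
$$\|\mathbb E\widehat D_{N,J}-D\|\le\frac A{\sqrt{NJ}},\qquad\mathbb E\|\widehat D_{N,J}-D\|^2\le\frac{Ae^J}N,\qquad\|\widehat D_{N,J}\|\le e^J.$$

*Proof.* (i) The $a_j$ are the Legendre coefficients of $\mathbb E[e_W\mid V_T=\cdot]$. Hence $\sum|a_j|^2\le1$ and $D=\sum_{j\ge1}a_j\Lambda_j$. Legendre's equation gives $\Lambda_j=-v(1-v)\ell_j'/\{j(j+1)\}$. Integrating by parts, the $\Lambda_j$ are orthogonal for the weight $1/\{v(1-v)\}\ge1$, with squared norms $1/\{j(j+1)\}$. Therefore
$$\Big\|\sum_{j\ge1}u_j\Lambda_j\Big\|^2\le\sum_{j\ge1}\frac{|u_j|^2}{j(j+1)}\tag{5}$$
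for all vectors $u_j$. Given one observation, the number of smaller durations is binomial with parameters $M-1$ and $V_T$. So $\mathbb E\widehat a_j=a_j$, and (5) gives the bias bound.

The polynomial $q_j/\sqrt{2j+1}$ is the Hahn polynomial $Q_j(\cdot\,;0,0,M-1)$. Write $\nabla q(s)=q(s)-q(s-1)$. The orthogonality relation and the difference equation (Koekoek et al., 2010, Section 9.5) give
$$\sum_{r=0}^{M-1}q_i(r)q_j(r)=M\rho_j1(i=j),\qquad\sum_{s=1}^{M-1}s(M-s)\nabla q_i(s)\nabla q_j(s)=j(j+1)M\rho_j1(i=j),$$
where $\rho_j=\prod_{l=1}^j(M+l)/(M-l)$. For $j\le k\le M/2$ we have $\rho_j\le\rho_k\le e^{4k^2/M}$. The first relation and Bessel's inequality yield $\sum_{j\le k}|\widehat a_j|^2\le\rho_k$, which proves the third bound.

Let $\bar e$ be the sample mean of $e_W$, and let $\Sigma_s=\sum_{r<s}(e_{W_{[r]}}-\bar e)$. Summation by parts gives $M\widehat a_j=-\sum_s\Sigma_s\nabla q_j(s)$ for $j\ge1$. By the second relation and Bessel's inequality,
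$$\sum_{j=1}^k\frac{\operatorname{Var}\widehat a_j}{j(j+1)}\le\frac{\rho_k}M\sum_{s=1}^{M-1}\frac{\operatorname{Var}\Sigma_s}{s(M-s)}.$$
Resampling one observation changes $\sum_{r<s}e_{W_{[r]}}$ by at most $\sqrt2$, and changes it with probability at most $2s/M$. By the Efron–Stein inequality, its variance is at most $2s$. Likewise, $\sum_{r\ge s}e_{W_{[r]}}$ has variance at most $2(M-s)$. Since $\Sigma_s$ is $(1-s/M)$ times the first sum minus $s/M$ times the second, $\operatorname{Var}\Sigma_s\le4s(M-s)/M$. With (5), this proves the variance bound.

(ii) Choose $N_0\ge2B$ large and $c_0$ small, so that $N\ge N_0$ implies $M\ge2$, $k\le M/2$ and $4k^2/M\le\min\{1,c_1/2\}J$. On $E$, apply (i) conditionally to the first $M$ outputs of the infinite sequence. By the third bound in (i), which is deterministic, the exceptional events of Lemma 1 add at most $Ae^{-c_1N/2}$ to the bias and to the mean squared error. This is at most $A/N\le A/\sqrt{NJ}$. The case $N<N_0$ is absorbed in $A$. ∎

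**Lemma 3.** *Let $N$ be Poisson with mean $\lambda>0$.*

*(i) We have $g_J(j)=0$ for $j\le J$, $\sup_j|g_J(j)-j|\le A^L$, and*
$$0\le\lambda-\mathbb Eg_J(N)\le\min\{\lambda,4J^2/L\}.$$

*(ii) The mean $\omega=\mathbb Eh(N)$ satisfies $0\le\omega\le1/\lambda$ and $\lambda^2\omega\ge\lambda-4/L$. Moreover,*
$$\mathbb Eh(N)^2\le A^L(1+\lambda)^{-2},\qquad\operatorname{Var}h(N)\le A^L(1+\lambda)^{-3}.$$

*Proof.* On $[0,1]$ we have $0\le s_J\le1$, $s_J(0)=0$, $s_J(1)=1$ and $s_J(t)\le(J/L)^2t/(1-t)$. Since $R_J(t)$ is a binomial tail probability, Markov's inequality gives $0\le R_J\le\min\{1,2s_J\}$. The Poisson generating function shows that
$$\phi_J(\lambda):=\mathbb Eb_J(N)=R_J(e^{-\lambda/(2L)}),\qquad\text{so}\qquad0\le\phi_J(\lambda)\le\min\Big\{1,\frac{4J^2}{L\lambda}\Big\}.$$
Also, $1-R_J$ is divisible by $(1-s_J)^{J+1}$. Hence $\sum_j\{1-b_J(j)\}\lambda^j/j!=O(\lambda^{J+1})$ as $\lambda\to0$, so that $b_J(j)=1$ for $j\le J$.

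By Bernstein's growth inequality, a polynomial of degree $d$ bounded by one on $[0,1]$ is bounded by $7^d$ on the unit circle, and hence so are its coefficients. Thus $|b_J(j)|\le A^Le^{-j/(2L)}$. Part (i) now follows from $\mathbb Eg_J(N)=\lambda\{1-\phi_J(\lambda)\}$.

Since $b_1(0)=1$, we have $\omega=\{1-\phi_1(\lambda)\}/\lambda$, which gives the first claims of (ii). Next,
$$\mathbb Eb_1(N+1)^2\le A^Le^{-\lambda/(2L)}\le A^L(1+\lambda)^{-3}.$$
Finally, $1/(N+1)$ is at most one and has second moment at most $2/\lambda^2$. By the Poisson Poincaré inequality, its variance is at most $\lambda\mathbb E\{(N+1)(N+2)\}^{-2}\le6/\lambda^3$. ∎

**Lemma 4.** *If the cell size $N$ is Poisson with mean $\lambda$, then*
$$\|\mathbb E\widehat H-\lambda D\|\le A\min\{\lambda,\sqrt{\lambda/L}\},\qquad\operatorname{Var}\widehat H\le A^L\lambda .$$

*Proof.* Let $D^{(J)}$ be the mean of $\widehat D_J$ given $N$, which is the same for all $N\ge J$, and let $D^{(1/2)}=0$. By Lemma 2, $\|D^{(J)}-D\|\le A/J$. From (3),
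$$\begin{aligned}\mathbb E\widehat H-\lambda D={}&\sum_J\{\mathbb Eg_J(N)-\lambda\}(D^{(J)}-D^{(J/2)})+\mathbb E[N1(N<L)](D^{(L)}-D)\\&+\mathbb E[N1(N\ge L)(\widehat D_{N,L}-D)].\end{aligned}$$
By Lemmas 2 and 3, the three terms have norms at most
$$A\sum_J\min\{\lambda/J,J/L\},\qquad A\min\{\lambda,L\}/L,\qquad A\,\mathbb E\sqrt{N/L}.$$
Each is at most $A\min\{\lambda,\sqrt{\lambda/L}\}$, the first because $J$ is dyadic.

For the variance, write
$$\widehat H=ND+N1(N\ge L)(\widehat D_{N,L}-D)+\Gamma,$$
$$\Gamma=\sum_J\{g_J(N)-N1(N\ge L)\}(\widehat D_J-\widehat D_{J/2})-N1(N<L)D.$$
The first term has variance at most $\lambda$. The second has second moment at most $Ae^L\lambda$. Finally, $\|\Gamma\|\le A^L1(N\ge1)$ and $\mathbb P(N\ge1)\le\lambda$. ∎

For the lower bounds we take $W\in\{0,1\}$ and no censoring. The *word* of a cell is the sequence of its instrument values in order of increasing duration. Given its length, the law of the word depends only on $a(v)=\mathbb P(W=1\mid V_T=v)$ in that cell. Write $Q^N_a$ for this law at length $N$.

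**Lemma 5.** *There are absolute constants $A_0,A,c>0$ with the following property. Let $r\ge3$ be an integer and $\lambda\ge A_0r(\log r)^2$. Then there are $k\asymp\sqrt{r\lambda}$ and a smooth $f$ on $[0,1]$ with $|f|\le1/16$, $\int_0^1f=0$ and*
$$\int_0^{1/2}\Big|\int_0^vf\Big|\,dv\ge\frac ck,$$
*such that, for all $\bar a\in[1/4,3/4]$, $\theta\in[0,1]$ and $N\le\lambda/2$,*
$$\|Q^N_{\bar a+\theta f}-Q^N_{\bar a-\theta f}\|_1\le Ae^{-r}.$$
*Moreover, $\|f^{(j)}\|_\infty/k^j$ is bounded by a constant depending only on $j$.*

*Proof.* Translate the rank interval to $[-1/2,1/2]$. Put $y=\sqrt{r/\lambda}$, which is at most $1/16$ when $A_0$ is large.

*The envelope.* Let $\zeta$ be the probability density proportional to $e^{-\cosh t}$. Fix a smooth, even, nonzero function $\chi_0\ge0$ supported in $[-1/16,1/16]$, and define the entire function
$$\chi(t)=\frac1y\int\chi_0(u)\,\zeta\Big(\frac{t-u}y\Big)du .$$
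For real $p,q$ with $|q|\le1$, we have $|\zeta(p+iq)|\le Ae^{-(\cosh p)/2}$. Consequently $|\chi^{(j)}|\le A\|\chi_0^{(j)}\|_\infty$ on the strip $|\operatorname{Im}t|\le y$. Scale $\chi_0$ by an absolute constant so that $|\chi|\le1/16$ on this strip. For real $|t|\ge1/8$,
$$0\le\chi(t)\le A\exp\big(-\tfrac14e^{1/(16y)}\big)\le Ae^{-r}/\lambda .\tag{6}$$
The last inequality holds for large $A_0$, since $\lambda=r/y^2$ and $1/y\ge\sqrt{A_0}\log r$.

Set $f(v)=\chi(v)\sin(kv)$, with $k$ chosen below. This function is odd and satisfies the stated bounds on $|f|$ and its derivatives. Two integrations by parts and (6) give
$$\int_{-1/2}^vf=-k^{-1}\chi(v)\cos(kv)+O\big(k^{-2}+(k\lambda)^{-1}\big).$$
Since $\int_{-1/2}^0\chi|\cos kv|\,dv\ge\int_{-1/2}^0\chi\cos^2(kv)\,dv\ge c$, the integral bound follows for large $A_0$.

*An analytic family.* Put $\bar a_1=\bar a$ and $\bar a_0=1-\bar a$. For complex $s$ and $w\in\{0,1\}$, define
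$$\mu_s(u,w)=\lambda\times\begin{cases}(1+4s)\bar a_w,&-1/2\le u<-1/4,\\ \bar a_w+(2w-1)\theta\chi(u+s)\sin(ku),&|u|\le1/4,\\(1-4s)\bar a_w,&1/4<u\le1/2.\end{cases}$$
Its total mass is $\lambda$. Let $G(s)$ be the vector, indexed by all finite words, with entries
$$G(s)(w_1,\dots,w_N)=e^{-\lambda}\int_{u_1<\dots<u_N}\prod_{i=1}^N\mu_s(u_i,w_i)\,du .$$
Each entry is entire in $s$. If $|s|\le1/8$ and $|\operatorname{Im}s|\le y$, then $\operatorname{Re}\mu_s\ge\lambda/8$ and $|\operatorname{Im}\mu_s|\le A\lambda y$. Using $|\mu|-\operatorname{Re}\mu\le(\operatorname{Im}\mu)^2/(2\operatorname{Re}\mu)$, we obtain
$$\|G(s)\|_1\le\exp\Big\{\sum_w\int(|\mu_s|-\operatorname{Re}\mu_s)\,du\Big\}\le e^{A_1\lambda y^2}=e^{A_1r}$$
for an absolute constant $A_1$. Cauchy's formula on circles of radius $y$ gives $\|G^{(r)}(s)\|_1\le(re^{A_1}/y)^r$ for $s\in[0,1/16]$.

Choose $k=\pi e^{A_1+1}r/y$, so that $k\asymp\sqrt{r\lambda}$ and $r\pi/k\le1/16$. An $r$-th difference is an $r$-fold integral of the $r$-th derivative. Hence
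$$\Big\|\sum_{j=0}^r(-1)^j\binom rjG(j\pi/k)\Big\|_1\le\Big(\frac{\pi re^{A_1}}{ky}\Big)^r=e^{-r}.\tag{7}$$

*Invariance of the word.* For real $s\in[0,1/16]$, $G(s)$ is the law of the word of a marked Poisson process with intensity $\mu_s$. Apply the increasing piecewise linear map that fixes $\pm1/2$ and sends $u$ to $u+s$ on $[-1/4,1/4]$. The word is unchanged. The locations become homogeneous with rate $\lambda$, and a point at $v$ has mark one with probability
$$\bar a+\theta\chi(v)\sin\{k(v-s)\}\,1(|v-s|\le1/4).$$
By (6), dropping the indicator alters the word with probability at most $Ae^{-r}$. At $s=j\pi/k$ the resulting mark probability is $\bar a+(-1)^j\theta f(v)$.

Let $Q_\pm$ be the word laws for $\bar a\pm\theta f$ with Poisson$(\lambda)$ length. Then (7) gives
$$2^{r-1}\|Q_+-Q_-\|_1\le e^{-r}+2^rAe^{-r},$$
so $\|Q_+-Q_-\|_1\le Ae^{-r}$. This distance is the Poisson average of the distances at fixed lengths. The latter are nondecreasing in $N$, because deleting a uniformly chosen letter turns $Q_a^{N+1}$ into $Q_a^N$. A Poisson$(\lambda)$ variable exceeds $\lambda/2$ with probability at least $1/2$, which completes the proof. ∎

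**Lemma 6.** *Fix $n$, $K$, a test $\psi$, $\eta>0$ and $R'<\infty$. There are distribution functions $F_1,\dots,F_K$ with smooth positive densities on $(0,\infty)$, and a test $\widetilde\psi$ depending only on the $K$ words, such that $|\mathbb E\psi-\mathbb E\widetilde\psi|\le\eta$ whenever cell $i$ has duration distribution $F_i$ and an $R'$-Lipschitz function $a_i$. The cell probabilities are arbitrary.*

*Proof.* Take a set of $n$ positive integers. For every assignment of these integers to the $n$ observations, and every list of cells and instrument values, average $\psi$ over durations with the assigned integer parts and independent uniform fractional parts. Round the resulting table down to multiples of $\eta/4$, indexing assignments by the ordering they induce. This is a finite colouring of the $n$-subsets of $\mathbb N$. By Ramsey's theorem, there is an infinite set $t_1<t_2<\cdots$ all of whose $n$-subsets have the same table.

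For a large integer $M$, let $F_i$ be uniform on the union of the intervals $[t_j,t_j+1]$ with $(i-1)M<j\le iM$. Replace $a_i$ by its averages over the $M$ equal subintervals of $[0,1]$. This changes the expectation of any test by at most $nR'/M$, and it makes the fractional parts independent of all other data. The integer parts are distinct except with probability at most $n^2/M$.

For large $M$, therefore, $\mathbb E\psi$ is within $\eta/2$ of the expectation of the common table, evaluated at the observed ordering, cells and instrument values. The cells occupy successive ranges of durations. So, given the words, it only remains to allocate the observation indices to their positions, and this allocation is uniform by exchangeability. Averaging the table over it defines $\widetilde\psi$.

Finally, approximate the density of each $F_i$ in $L^1$ by a smooth positive density. The law of the words is unaffected. The law of the sample changes arbitrarily little, uniformly over $R'$-Lipschitz functions $a_i$. ∎

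## B Main proofs

### B.1 Proof of Theorem 1

The three Poisson sizes sum to more than $n$ with probability at most $2/n$. Since $\delta\le1$, this event adds at most $2/n$ to the risk. We may thus work with three untruncated Poisson samples, in which all cells are independent.

Discard strata of probability zero, and put $\lambda_x=\nu\mathbb P(X=x)$, $m_x=\mathbb E\widehat H_x$ and $\omega_x=\mathbb Eh(N_x)$. Lemma 4 and the Cauchy–Schwarz inequality give
$$\|m_x-\lambda_xD_x\|^2\le\frac{Ad_z\lambda_x}L,\qquad\|m_x\|\le A\lambda_x,\qquad\sigma_x^2:=\operatorname{Var}\widehat H_x\le A^L\lambda_x.\tag{8}$$
We have $\mathbb ES=\sum_x\omega_x\|m_x\|^2$. By (8) and Lemma 3(ii),
$$\sum_x\omega_x\|m_x-\lambda_xD_x\|^2\le\frac{AK}L,\qquad0\le\nu\delta^2-\sum_x\omega_x\lambda_x^2\|D_x\|^2\le\frac{4d_x}L .$$
The triangle inequality therefore yields
$$\big|\sqrt{\mathbb ES}-\sqrt\nu\,\delta\big|\le A\sqrt{K/L}.\tag{9}$$

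The variance of $\langle\widehat H_x,\widehat H'_x\rangle$ is at most $\sigma_x^4+2\sigma_x^2\|m_x\|^2$. By independence, Lemma 3(ii), (8) and (9),
$$\begin{aligned}\operatorname{Var}S&\le\sum_x\Big\{\mathbb Eh(N_x)^2\,(\sigma_x^4+2\sigma_x^2\|m_x\|^2)+\|m_x\|^4\operatorname{Var}h(N_x)\Big\}\\&\le A^L\sum_x\Big(1+\frac{\|m_x\|^2}{\lambda_x}\Big)\le A_*^L(K+\mathbb ES),\end{aligned}$$
where $A_*>1$ depends only on $\gamma$.

Let $L$ be the largest power of two with $A_*^L\le\sqrt K$, or $L=1$ if there is none. Then $L\ge c\log K$ and $\operatorname{Var}S\le A\sqrt K(K+\mathbb ES)$. Considering $\mathbb ES\le K$ and $\mathbb ES>K$ separately, we find
$$\mathbb E\big(\sqrt{\max\{S,0\}}-\sqrt{\mathbb ES}\big)^2\le\min\Big\{\sqrt{\operatorname{Var}S},\frac{\operatorname{Var}S}{\mathbb ES}\Big\}\le AK^{3/4}.$$
Together with (9), this bounds the risk by $A(K/L+K^{3/4}+1)/n\le A_\gamma K/(n\log K)$. ∎

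### B.2 Proof of Theorem 2

*The two laws.* Use the treatment levels $0,\dots,2\lfloor d_z/2\rfloor-1$, and give equal probability to the resulting $K'\ge K/2$ cells. Put $m=n/K'$, $\lambda=4m$ and $r=\lceil\log K\rceil+r_0$, where $r_0$ is a large integer depending on $\eta$. By (4), Lemma 5 applies when $A_\eta$ is large. Let $f$ be its function and $g(v)=\int_0^vf$.

Let $\bar a^{(z)}=1/4$ for even $z$ and $3/4$ for odd $z$, and set
$$a_{x,z}=\bar a^{(z)}+(-1)^zf\quad\text{under }P_0,\qquad a_{x,z}=\bar a^{(z)}+f\quad\text{under }P_1.$$
Take the duration distributions from Lemma 6, with error $\eta/4$. Under $P_0$ every $D_x$ vanishes. Under $P_1$, the coordinate of $D_x$ for $w=1$ equals $g$. Since $\mathcal I\supset[0,1/2]$,
$$\delta(P_1)\ge c/\sqrt{r\lambda}\ge c_\eta\sqrt{K/(n\log K)}.$$

The cell sizes have the same law under $P_0$ and $P_1$. They are all at most $2m$, except with probability at most $Ke^{-m/3}$. Given the sizes, the words are independent. By Lemma 5, the total variation distance between the two joint laws of the words is at most $Ke^{-m/3}+AKe^{-r}$. This is below $\eta/2$ for large $r_0$ and $A_\eta$. Lemma 6 now gives $|\mathbb E_{P_1}\psi-\mathbb E_{P_0}\psi|\le\eta$.

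*The structural models.* Let $(g_0,g_1)$ be $(g,-g)$ under $P_0$ and $(g,g)$ under $P_1$. Extended by zero outside $[0,1]$, these functions are $1/16$-Lipschitz. Since $\int f=0$, $W$ is a fair coin given $X$.

Use a rank threshold $v_0$ for even treatments and $v_1$ for odd ones. The condition $\mathbb P(V_T\le v_Z\mid X,W)=u$ is then equivalent to
$$v_0+v_1=2u,\qquad\tfrac14v_0+\tfrac34v_1+g_0(v_0)+g_1(v_1)=u.$$
With $v_0=u-d$ and $v_1=u+d$, this becomes
$$d=-2\{g_0(u-d)+g_1(u+d)\}.\tag{10}$$
The right side is $1/4$-Lipschitz in each of $d$ and $u$. So (10) has a unique solution $d(u)$, which is $1/3$-Lipschitz and vanishes at $0$ and $1$. Thus $v_0$ and $v_1$ are increasing homeomorphisms of $[0,1]$, and (1) holds with
$$U=v_Z^{-1}(V_T),\qquad\varphi(x,z,u)=F^{-1}_{T\mid X,Z}(v_z(u)\mid x,z).$$

Under $P_0$, $d\equiv0$, so $U=V_T$ and $Z$ is exogenous. Under $P_1$, $H_0$ fails, so $Z$ is endogenous. If $d_z=2$, any structural function $\widetilde\varphi$ generating the same law yields thresholds $F_{T\mid X,Z}(\widetilde\varphi(x,z,u)\mid x,z)$ that solve the same two equations. Uniqueness in (10) and positivity of the densities give $\widetilde\varphi=\varphi$. Bayes' rule gives $\mathbb P(Z=W\mid X,W)=3/4$. ∎

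### B.3 Proof of Theorem 3

Sufficiency follows from Theorem 1. For necessity, suppose that $K\ge bn\log n$ along a subsequence, for some $b>0$. We adapt the moment matching argument of Wu and Yang (2019), adding cells that make $H_0$ hold exactly.

Let $r=\lceil4\log n\rceil$ and $I=[1/r,r/10]$. By the extremal property of the Chebyshev polynomial $\mathsf T_r$, every polynomial $p$ of degree at most $r$ with $p(0)=1$ satisfies
$$\sup_I|p|\ge1\big/\mathsf T_r\big(\tfrac{r^2+10}{r^2-10}\big)\ge c .$$
By the Hahn–Banach theorem, there is a signed measure $\sigma$ on $I$ of total variation one, with $\sigma(I)\ge c$ and vanishing moments of orders $1,\dots,r$. Let $\lambda$ have law proportional to $\lambda^{-1}|\sigma|(d\lambda)$, let $\bar\lambda\in I$ be its mean, and let $s=d\sigma/d|\sigma|\in\{-1,1\}$. Then
$$\mathbb E[\lambda s(\lambda)]\ge c\bar\lambda,\qquad\mathbb E[\lambda^js(\lambda)]=0\quad(2\le j\le r+1).$$

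Give cell $i$ an intensity $\lambda_i$, a probability proportional to $\lambda_i$, and the function $a_i(v)=1/2+\xi_i(1-2v)/4$ with $|\xi_i|\le1$. Then $H_0$ holds if $\sum\xi_i\lambda_i=0$, and in general $\delta\ge c|\sum\xi_i\lambda_i|/\sum\lambda_i$. For a small fixed $\theta>0$, we use:

- one cell with intensity $2n$ and $\xi=0$;
- $\lfloor\theta n/\bar\lambda\rfloor\le K/3$ main cells, whose intensities are independent copies of $\lambda$;
- $\lfloor K/3\rfloor$ balancing cells, which share the total intensity $B_n=\theta^{1/4}\sqrt{nr}$ equally.

Under the first prior, the main cells receive independent fair signs $\xi_i$. Their sum $\sum\xi_i\lambda_i$ has second moment at most $\theta nr$. Except with probability $\sqrt\theta$, it is at most $B_n$ in absolute value, and we cancel it by a common value of $\xi$ in the balancing cells. Otherwise that value is zero. So $H_0$ has prior probability at least $1-\sqrt\theta$.

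Under the second prior, $\xi_i=s(\lambda_i)$ in the main cells and $\xi_i=0$ elsewhere. Chebyshev's inequality gives $\delta\ge c\theta$ with probability tending to one.

Now sample the cells with independent Poisson$(\lambda_i)$ sizes. A word of length at most one has a law that does not depend on $\xi_i$. Some balancing cell has a longer word with probability at most $B_n^2/\lfloor K/3\rfloor\le A\sqrt\theta/b$. For one main cell, expanding $e^{-\lambda}$ shows that the two mixtures of word laws are at $\ell^1$-distance at most
$$\sum_{j\ge2}\frac{|\mathbb E[s(\lambda)e^{-\lambda}\lambda^j]|}{j!}\le\sum_{l>r}\frac{(r/5)^l}{l!}\le3(e/5)^r=o(n^{-2}).$$
The two joint laws of the words are therefore within $A\sqrt\theta/b+o(1)$ in total variation. With probability tending to one there are at least $n$ observations. Keeping $n$ of them at random transfers the bound to samples of size $n$.

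By Lemma 6, a test with level $\alpha$ and power $1-\alpha$ at separation $c\theta$ would force $1-2\alpha\le\sqrt\theta+A\sqrt\theta/b+o(1)$. This is false for small $\theta$. ∎

### B.4 Proof of Theorem 4

*Lower bounds.* Fix the duration distributions. Compare $a_{x,z}\equiv1/2$, which satisfies both hypotheses, with $a_{x,z}(v)=1/2+\theta\xi_x(1-2v)$ for independent fair signs $\xi_x$. These alternatives have $\delta\asymp\theta$. With $\xi'$ an independent copy of $\xi$, the likelihood ratio of the mixture has second moment
$$\mathbb E\Big(1+\frac{4\theta^2}{3d_x}\sum_x\xi_x\xi'_x\Big)^n\le\exp\Big(\frac{8n^2\theta^4}{9d_x}\Big).$$
Taking $\theta=cK^{1/4}n^{-1/2}$ with $c$ small proves this lower bound for both hypotheses.

Next, repeat the proof of Theorem 2 with $f$ replaced by $ck^{-\beta}f$, as Lemma 5 allows. Its derivative bounds show that both laws lie in $\mathcal P_\beta$ for small $c$. The separation is of order $k^{-1-\beta}\asymp\{K/(n\log n)\}^{(1+\beta)/2}$.

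*Upper bound for $H_0$.* Put $M=\lfloor n/(4K)\rfloor$. With probability tending to one, every cell has at least $2M$ observations, and we condition on such cell sizes. Compute $\widetilde D_{M,k}$ twice in each cell from disjoint samples, and average over $z$ to obtain $\widetilde D_x$ and $\widetilde D'_x$. Let $S'=d_x^{-1}\sum_x\langle\widetilde D_x,\widetilde D'_x\rangle$.

Jackson's approximation theorem gives $\sum_{j>k}|a_j|^2\le Ak^{-2\beta}$. With $\sigma^2=4e^{4k^2/M}/M$, Lemma 2(i) then implies
$$\big|\sqrt{\mathbb ES'}-\delta\big|\le Ak^{-1-\beta},\qquad\operatorname{Var}S'\le(\sigma^4+2\sigma^2\mathbb ES')/d_x .$$
By Chebyshev's inequality, thresholding $S'$ gives
$$\varepsilon_n(H_0,\mathcal P_\beta)^2\le A\big(k^{-2-2\beta}+e^{4k^2/M}\sqrt K/n\big).$$
Now $M^{-1-\beta}\asymp n^\eta\sqrt K/n$, where $\eta=\kappa(\beta+1/2)-\beta$. If $\eta\le0$, take $k=\lfloor\sqrt M\rfloor$. If $\eta>0$, take $k=\lfloor(\eta M\log n/8)^{1/2}\rfloor$, for which $e^{4k^2/M}\le n^{\eta/2}$. These choices give the two stated rates.

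*Upper bound for $H_0^*$.* In cell $(x,z)$, let $\tau_{x,z}$ be the integral over $[0,1]$ of the squared coordinate $w=1$ of $D_{x,z}$. Let $\bar\tau$ be the average of the $\tau_{x,z}$. Under $H_0^*$ we have $\bar\tau=0$, while $\delta^2\le2\bar\tau$ always holds by Jensen's inequality.

Within a cell, put $u_{ij}(t)=\tfrac12(W_i-W_j)\{1(T_i\le t)-1(T_j\le t)\}$. The bounded kernel $u_{12}(T_5)u_{34}(T_5)$ has mean $\tau_{x,z}$. Its conditional expectation given any one observation has second moment at most $\tau_{x,z}$. By Hoeffding's variance formula, the corresponding $U$-statistic on $M$ observations has variance at most $A(\tau_{x,z}/M+M^{-2})$.

The average of these statistics over the cells therefore has mean $\bar\tau$ and variance at most $A(\bar\tau/n+K/n^2)$. Chebyshev's inequality gives $\varepsilon_n(H_0^*,\mathcal P_\beta)^2\le A\sqrt K/n$. ∎
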